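# Approximating Minimax Regret in Markov Decision Processes with Locally Coupled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study minimax regret in finite Markov decision processes whose transitions are known and whose reward vector is only known to lie in a polytope. Call the polytope $k$-local if it is given as a sum of polytopes, each affecting the rewards of at most $k$ states. The summands may overlap and may have any shape. We give a deterministic algorithm, polynomial in the input length and $1/\epsilon$, that finds a stationary randomized strategy whose maximum regret is at most $(1+\epsilon)(k+1)^2$ times the optimum. The ratio does not depend on the numbers of states, actions or summands, or on the discount factor. In particular, every $s$-rectangular reward polytope admits a $(4+\epsilon)$-approximation. Conversely, for every fixed $k$, no constant ratio below $k+1$ is attainable in polynomial time unless NP = RP. When the transitions do not depend on the actions, the ratio of the algorithm improves to $(1+\epsilon)(k+1)$, which matches the lower bound for every $k\ge2$.

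## I. Introduction

A planner who knows the dynamics of a Markov Decision Process (MDP, cf [1]) but not its rewards may ask for a strategy that is never much worse than the one an informed planner would use. Xu and Mannor [2], and Regan and Boutilier [3], formalized this request as the MiniMax Regret (MMR) criterion. It is shown in [2] that evaluating the maximum regret of a strategy over a reward polytope is NP-hard. The known exact methods solve mixed integer programs, list the vertices of the polytope, or list the strategies that are optimal for some reward [2]–[5]. Each can take exponential time. Other methods replace the regret by a more tractable surrogate [6], [7].

For the maximin criterion, tractability comes from independence between states. If the uncertainty set is a product over states (*$s$-rectangular*), dynamic programming applies [8]–[10]. Independence does not make regret exactly solvable; see [11] for uncertain transitions and Section III for uncertain rewards.

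The known constant-factor guarantees for regret rest on another property, symmetry. Planning for the center of a box, or of any centrally symmetric set, is a 2-approximation [12], [13]. This argument gives no constant for asymmetric sets, even $s$-rectangular ones. Randomized minimax regret can be computed exactly for tractable 0/1 problems with intervals or listed scenarios [14], but stochastic dynamics fall outside that setting. For linear programs with interval costs, ratios below $1.028$ were recently excluded under the Unique Games Conjecture [15].

We show that independence does make regret tractable up to a constant, and that much less than independence is needed. It is enough that each source of uncertainty touches few states. The contributions are as follows.

- Section II defines $k$-local reward polytopes. The $s$-rectangular polytopes are the case $k=1$.
- Section III shows that, for each fixed $k$, no polynomial-time algorithm attains a constant ratio below $k+1$ unless NP = RP.
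- Section IV contains the main result, a polynomial-time $(1+\epsilon)(k+1)^2$-approximation for $k$-local polytopes. This gives $4+\epsilon$ for $s$-rectangular polytopes, $9+\epsilon$ for arbitrary networks of pairwise couplings, and $(1+\epsilon)(|S|+1)^2$ for every polytope, however many actions there are. For action-independent transitions the ratio is $(1+\epsilon)(k+1)$, so for $k\ge2$ the threshold in that class is exactly $k+1$ unless NP = RP.

To our knowledge, no constant ratio was previously known even for $k=1$. The algorithm never estimates the maximum regret of a strategy; Theorem 3.1 shows that this cannot be done within any factor unless P = NP. Instead, it writes a stationary strategy as one particular mixture of deterministic strategies. This mixture accounts for the single-state deviations at all states at once, and it yields a computable substitute for the subgradient of the maximum regret.

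Three limitations should be kept in mind. The transitions are known. The decomposition of the polytope is part of the input. For general dynamics, the best ratio is located only between $k+1$ and $(k+1)^2$.

### A. Preliminaries and Notations

An uncertain MDP has a horizon $T$, a discount factor $\gamma$, a finite state set $S$, finite action sets $A_s$, transition probabilities $p(s'|s,a)$, an initial distribution $\boldsymbol\alpha$, and a reward polytope $\mathcal R$. All data are rational and written in binary. We treat two cases together.

- *Discounted:* $T=\infty$ and $\gamma<1$.
- *Finite horizon:* $\gamma\le1$, the transition graph is acyclic, and every trajectory ends within $T$ steps. The row $p(\cdot|s,a)$ may sum to less than one, the missing mass meaning termination. Thus the stage, when it matters, is part of the state.

As in [2], the reward vector is fixed once and strategies do not observe it. We write $\Pi^S$ and $\Pi^D$ for the stationary randomized and stationary deterministic strategies. For $\pi\in\Pi^S$ with transition matrix $P_\pi$, put $M_\pi\triangleq I-\gamma P_\pi$. Since $I-t\gamma P_\pi$ is nonsingular for all $t\in[0,1]$, we have $\det M_\pi>0$. Put $\hat T\triangleq\sum_{i=1}^T\gamma^{i-1}$.

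The discounted state-action frequencies $\mathbf x^\pi$ of all history-dependent randomized strategies form the polytope
$$\mathcal X\triangleq\Big\{\mathbf x\ge\mathbf 0:\ \sum_a x(s',a)-\gamma\sum_{s,a}p(s'|s,a)x(s,a)=\alpha(s')\ \ \forall s'\Big\}.$$
Its vertices come from $\Pi^D$. Each $\mathbf x\in\mathcal X$ is realized by the stationary strategy with $\pi(a|s)\propto x(s,a)$, taken to be uniform where $x(s,\cdot)=0$ [1]. The performance of $\pi$ under reward $\mathbf r$ is $\mathbf r^\top\mathbf x^\pi$.

## II. Minimax Regret under Local Uncertainty

*Definition 2.1:* Let $h(\mathbf z)\triangleq\max_{\mathbf r\in\mathcal R}\mathbf r^\top\mathbf z$ and
$$G(\mathbf x)\triangleq\max_{\mathbf v\in\mathcal X}h(\mathbf v-\mathbf x).$$
The *maximum regret* of $\pi$ is $R(\pi)\triangleq G(\mathbf x^\pi)$, and $R^*\triangleq\min_{\mathcal X}G$. A *$C$-approximation* is an algorithm that outputs $\pi\in\Pi^S$ with $R(\pi)\le CR^*$.

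The function $h$ is sublinear and $G$ is convex. For all $\mathbf x,\mathbf y\in\mathcal X$,
$$G(\mathbf x)\le G(\mathbf y)+h(\mathbf y-\mathbf x),\qquad h(\mathbf x-\mathbf y)\le G(\mathbf y).\tag{1}$$

*Definition 2.2:* The polytope $\mathcal R$ is *$k$-local* if it is given as a Minkowski sum
$$\mathcal R=\mathcal K_1+\dots+\mathcal K_J,$$
where all vectors in $\mathcal K_j$ vanish outside a set $S_j$ of at most $k$ states. Each *factor* $\mathcal K_j$ is given as a rational linear image of a nonempty polytope described by rational inequalities. This covers both inequality descriptions and vertex lists.

The sets $S_j$ may overlap arbitrarily, and a factor may couple all actions of its states. Some examples follow.

1. A product of polytopes, one for each state, is 1-local. Such sets arise in state aggregation, a motivating example of [2]: the reward vector of a hyper-state is an unknown mixture of those of its members.
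2. In a network, let the unknown condition of each link affect the rewards of all actions at its two endpoints. If the effects add up and the conditions vary independently, the set is 2-local. Additive models of this kind are used in preference elicitation [16].
3. Every polytope is $|S|$-local.

Randomization is necessary already for $k=1$. Take one state with $n\ge2$ actions and $T=1$, and let $\mathcal R$ be the convex hull of the negated unit vectors. Every deterministic strategy has maximum regret $1$, while the uniform strategy has maximum regret $1/n$. So no rule that outputs a deterministic optimal strategy for a representative reward has a bounded ratio.

## III. Computational Complexity

This section shows that the ratio must be at least $k+1$. The algorithm of Section IV does not depend on it. We start with $k=1$, where the proof uses a pruning argument of the kind introduced by Selman [17].

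*Theorem 3.1:* Assume P $\ne$ NP, and consider instances with $T=4$ in which each reward ranges over its own interval.

1. The maximum regret of a given strategy cannot be approximated within any factor in polynomial time.
2. For fixed $\epsilon>0$, there is no polynomial-time $(2-\epsilon)$-approximation.

*Proof:* Take CNF formulas $\phi_1,\dots,\phi_\ell$ on $n$ variables, each padded by repetition to $m$ clauses. Let $\gamma=1$. There are $n$ final states, and final state $i$ pays $2nm\,t_i$ with $t_i\in[-1,1]$.

For $\boldsymbol\xi$ equal to zero or to a signed unit vector, an *exit with tilt* $\boldsymbol\xi$ moves to final state $i$ with probability $(1+\xi_i)/(2n)$ and otherwise terminates. It is worth $m\sum_it_i+m\boldsymbol\xi^\top\mathbf t$. Every trajectory will take exactly one exit, so the first term does not affect regret and we omit it.

At the initial state, action $j\in\{1,\dots,\ell\}$ has a reward in $[0,1]$ and leads to a state with two actions. *Pass* exits with tilt zero. *Test* pays $1-m$ and moves to a uniformly random clause of $\phi_j$. There the strategy picks a literal and exits with the corresponding signed unit vector. All other rewards are zero.

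The best value of testing is
$$1-m+\sum_{C\in\phi_j}\ \max_{\text{literals of }C}(\pm t_i).$$
This is convex in $\mathbf t$, so its maximum is attained on $\{-1,1\}^n$. That maximum is $1$ if $\phi_j$ is satisfiable and at most $-1$ otherwise. For $\ell=1$, passing therefore has maximum regret $1$ or $0$ according to satisfiability. This proves the first claim.

Now fix $\ell>2/\epsilon$, and suppose that $\phi_j$ is the only satisfiable formula. Choosing $j$ and passing has maximum regret at most $1$. Consider a strategy that chooses $j$ with probability $\pi_j$. If the initial reward is $1$ for action $j$ and $0$ for the others, and $\mathbf t$ satisfies $\phi_j$, its regret is at least $2-2\pi_j$. So a $(2-\epsilon)$-approximation has $\pi_j\ge\epsilon/2>1/\ell$.

It follows that, from any $\ell$ formulas, discarding one of least probability never discards the only satisfiable one. To decide a formula, branch on its variables one at a time by adding unit clauses. After each branching, prune the list to fewer than $\ell$ formulas. At the end, check the remaining assignments directly. This takes polynomial time. ■

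For $k\ge2$ the problem is hard even without dynamics.

*Theorem 3.2:* Fix $k\ge2$ and $\epsilon\in(0,1)$. Unless NP = RP, there is no polynomial-time $(k+1-\epsilon)$-approximation for $k$-local instances, even when $T=1$.

We rely on the following theorem of Paradise [18]. It was formulated as Hypothesis 1 in [19], and it incorporates the isolation of Valiant and Vazirani [20].

*Stable satisfiability.* There are constants $q\in\mathbb N$ and $\theta>0$ with the following property. Consider CNF formulas with at most $q$ variables per clause and at most $q$ clauses per variable. Unless NP = RP, no polynomial-time algorithm distinguishes these two cases.

- YES: there is a satisfying assignment $\tau^*$, and for every $d$, each assignment at relative Hamming distance $d$ from $\tau^*$ violates at least a fraction $\theta d$ of the clauses.
- NO: every assignment violates at least a fraction $\theta$ of the clauses.

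*Proof of Theorem 3.2:* Take such a formula, and let $\ell<t$ be constants to be chosen. The states are the $t$-tuples $u$ of clauses, and $\boldsymbol\alpha$ is uniform. A *label* of $u$ gives, for each position, an assignment to the variables of that clause which satisfies it. Different positions need not be consistent. A *labeling* gives each state a distribution over its labels.

Given a labeling, perform the following experiment. Draw a uniform state, a label from its distribution, and a uniform ordering of the $t$ positions. At each position, draw a uniform variable of the clause. In the drawn order this produces triples
$$(C_1,z_1,\beta_1),\dots,(C_t,z_t,\beta_t),$$
where $\beta_i$ is the value that the label gives to the variable $z_i$ at that position.

The *view* of length $i$ is $w=(z_1,\dots,z_i)$, and its *answer* is $(\beta_1,\dots,\beta_i)$. Let $p_w(b)$ be the probability of answer $b$ given $w$. In the YES case, a value for $z$ is *wrong* if it differs from $\tau^*(z)$. In the NO case both values are wrong. An answer is wrong if one of its bits is.

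A *random view* has length $i\in\{1,\dots,\ell\}$ with probability proportional to $1/i$, and is then drawn from the experiment. The next lemma is proved in Appendix I.

*Lemma 3.3:* For every $\delta>0$ there are $\ell$ and $t$, depending only on $\delta,q,\theta$, such that in both cases every labeling satisfies
$$\mathbb E_w\sum_{b\text{ wrong}}p_w(b)^2\le\delta,$$
where $w$ is a random view.

**Step 1: the instance.** An action is a label together with a mode, *plain* or *bold*. An *occurrence* of a view of length $i$ consists of the state and the first $i$ positions in the experiment. An action at that state gives an answer for the occurrence. Against a *guess* $b\in\{0,1\}^i$ the occurrence earns the following payoff, where $\Lambda>0$ is a constant.

| Mode | Answer equals $b$ | Answer differs from $b$ |
|---|---|---|
| plain | $1$ | $0$ |
| bold | $1+1/k$ | $-\Lambda$ |

Draw a random view $w$, and then $k$ independent occurrences from their conditional law given $w$. Each outcome $j$, of probability $\omega_j$, defines a factor as follows. For each guess $b$, let $r_{j,b}(u,a)$ be $\omega_j/\alpha(u)$ times the total payoff of action $a$ over those of the $k$ occurrences that lie at $u$. Put $\mathcal K_j\triangleq\operatorname{conv}\{\mathbf r_{j,b}:b\}$.

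The instance is $k$-local and has polynomial size. Let $F_j(\pi,b)$ be the expected total payoff of the $k$ occurrences under $\pi$. Then
$$R(\pi)=\max_{\sigma\in\Pi^D}\mathbb E_j\max_b\big[F_j(\sigma,b)-F_j(\pi,b)\big].\tag{2}$$

**Step 2: in the YES case, $R^*$ is at most about one.** Let $\pi^*$ label according to $\tau^*$ and always play plain. Then $F_j(\pi^*,b)$ is $k$ for the correct guess and $0$ for every other guess.

Fix $\sigma\in\Pi^D$. Call $j$ *clean* if no two of its occurrences give the same wrong answer under $\sigma$. By Lemma 3.3, $j$ fails to be clean with probability at most $k^2\delta$. Let $N$ count the occurrences that are both bold and wrong. The bracket in (2), with $\pi=\pi^*$, obeys the following bounds.

- At the correct guess it is at most $1$, and at most $1-\Lambda$ if $N\ge1$.
- At a wrong guess with $j$ clean, at most one occurrence matches. The bracket is then at most $1$ if $N=0$, at most $2$ if $N=1$, and at most $2-\Lambda$ if $N\ge2$.
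- It is always at most $k+1$.

Hence its maximum over $b$ is at most
$$1+\mathbf 1(N\ge1)-\Lambda\mathbf 1(N\ge2)+(k+\Lambda)\mathbf 1(j\text{ not clean}).$$
Given $w$, let $\psi$ be the probability that one occurrence is bold and wrong. Conditionally on $w$, we have $\Pr(N\ge1)\le k\psi$ and, as $k\ge2$, $\Pr(N\ge2)\ge\psi^2$. Since $k\psi-\Lambda\psi^2\le k^2/(4\Lambda)$,
$$R^*\le1+\frac{k^2}{4\Lambda}+(k+\Lambda)k^2\delta.$$
Put $\rho_0\triangleq\epsilon/(2k+2)$. Choose $\Lambda$, and then $\delta<\rho_0^2$, so that this bound is at most $1+\rho_0$.

**Step 3: deciding the formula.** Let $\pi$ be the output of a $(k+1-\epsilon)$-approximation. For the labeling induced by $\pi$, compute $Q\triangleq\mathbb E_w\sum_bp_w(b)^2$, which takes polynomial time. In the NO case, $Q\le\delta$ by Lemma 3.3.

In the YES case, let $\rho$ be the probability that $\pi$ answers a random view correctly. In (2), take the correct guesses, and let $\sigma$ follow $\tau^*$ and play bold. This gives
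$$(k+1)(1-\rho)\le R(\pi)\le(k+1-\epsilon)(1+\rho_0)\le k+1-\epsilon/2.$$
So $\rho\ge\rho_0$, and by Jensen's inequality $Q\ge\rho^2>\delta$. Thus $Q$ separates the two cases. ■

## IV. Approximating the MMR Strategy

*Theorem 4.1:* There is a deterministic algorithm that, given an uncertain MDP as in Section I-A with a $k$-local reward polytope and a rational $\epsilon\in(0,1)$, outputs $\pi\in\Pi^S$ with
$$R(\pi)\le(1+\epsilon)(k+1)^2R^*.$$
Its running time is polynomial in the input length and $1/\epsilon$, with degree independent of $k$. If $p(\cdot|s,a)$ does not depend on $a$, then $R(\pi)\le(1+\epsilon)(k+1)R^*$.

Subsection IV-A constructs the mixture of deterministic strategies. Subsection IV-B derives a surrogate subgradient from it, and Subsection IV-C gives the algorithm. We may assume $k\le|S|$, and we enlarge each $S_j$ to exactly $k$ states. Put
$$\eta\triangleq\epsilon/8,\qquad\kappa\triangleq(1+\eta)(k+1)-1.$$

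### A. Determinantal decomposition of a stationary strategy

Fix $\mathbf x\in\mathcal X$ and its stationary strategy $\pi$. Let $\mathbf u_s$ be the frequency vector of $\pi$ started at $s$, that is, $u_s(s',a')=(M_\pi^{-1})_{s,s'}\,\pi(a'|s')$. With $\mathbf 1_{s,a}$ denoting a unit vector, define
$$\mathbf d_{s,a}\triangleq\mathbf 1_{s,a}+\gamma\sum_{s'}p(s'|s,a)\mathbf u_{s'}-\mathbf u_s .$$
Thus $\mathbf r^\top\mathbf d_{s,a}$ is the advantage of action $a$ at $s$ under $\pi$ and $\mathbf r$. The second claim below is the vector form of the performance difference identity [21].

*Lemma 4.2:*

1. $\sum_a\pi(a|s)\mathbf d_{s,a}=\mathbf 0$ for every $s$.
2. $\mathbf y-\mathbf x=\sum_{s,a}y(s,a)\mathbf d_{s,a}$ for every $\mathbf y\in\mathcal X$.
3. For $s'\ne s$, the block $d_{s,a}(s',\cdot)$ is a scalar multiple of $\pi(\cdot|s')$.

*Proof:* The first claim is the one-step recursion for $\mathbf u_s$. In the sum of the second claim, the unit vectors add up to $\mathbf y$. By the equations defining $\mathcal X$, the coefficient of $\mathbf u_s$ is $-\alpha(s)$, and $\sum_s\alpha(s)\mathbf u_s=\mathbf x$. The third claim holds because the block of every $\mathbf u_{s''}$ at $s'$ is a multiple of $\pi(\cdot|s')$. ■

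A stationary strategy can be split into deterministic ones in many ways (cf [22]). We need a splitting in which conditioning on the action at any one state leaves the behavior at every other state equal to $\pi$. When states can be revisited, drawing the actions independently does not achieve this. A determinant corrects the weights. Define
$$\mu(\sigma)\triangleq\frac{\det M_\sigma}{\det M_\pi}\prod_{s}\pi(\sigma(s)|s),\qquad\sigma\in\Pi^D.$$
The multilinearity behind this choice was used for stochastic games in [23]. Let $\pi[s,a]$ denote the strategy that plays $a$ at $s$ and follows $\pi$ elsewhere.

*Lemma 4.3:* The weights $\mu$ form a probability distribution. For $\sigma\sim\mu$ and all $s,a$,
$$\mu_{s,a}\triangleq\Pr(\sigma(s)=a)=\pi(a|s)\frac{\det M_{\pi[s,a]}}{\det M_\pi},\tag{3}$$
$$\mathbb E\big[\mathbf 1(\sigma(s)=a)\,(\mathbf x^\sigma-\mathbf x)\big]=x(s,a)\,\mathbf d_{s,a}.\tag{4}$$

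*Proof:* For $\nu\in\Pi^S$, let $D(\nu)\triangleq\det M_\nu$. Let $D_s(\nu)$ be the determinant obtained by replacing row $s$ of $M_\nu$ with $\boldsymbol\alpha^\top$. The state frequencies $\mathbf m^\nu$ solve $(\mathbf m^\nu)^\top M_\nu=\boldsymbol\alpha^\top$, so Cramer's rule gives
$$D(\nu)m^\nu(s)=D_s(\nu),\qquad D(\nu)x^\nu(s,a)=D_s(\nu)\nu(a|s).$$
Row $s$ of $M_\nu$ is an affine function of $\nu(\cdot|s)$ alone, and $D_s(\nu)$ does not depend on $\nu(\cdot|s)$. Hence $D(\nu)$ and $D(\nu)\mathbf x^\nu$ are affine in each $\nu(\cdot|s)$ separately. Any function $F$ with this property satisfies
$$F(\nu)=\sum_{\sigma\in\Pi^D}F(\sigma)\prod_s\nu(\sigma(s)|s).\tag{5}$$

Take $F=D$. With $\nu=\pi$, (5) shows that the nonnegative weights $\mu$ sum to one. With $\nu=\pi[s,a]$, it gives (3).

Now take $F(\cdot)=D(\cdot)(\mathbf x^{(\cdot)}-\mathbf x)$ and $\nu=\pi[s,a]$. Then (5) shows that the left side of (4) equals
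$$\pi(a|s)\,\frac{D(\nu)}{D(\pi)}\,(\mathbf x^\nu-\mathbf x).$$
By the first two claims of Lemma 4.2, $\mathbf x^\nu-\mathbf x=m^\nu(s)\mathbf d_{s,a}$. Finally,
$$D(\nu)m^\nu(s)=D_s(\nu)=D_s(\pi)=D(\pi)m^\pi(s),$$
and $m^\pi(s)\pi(a|s)=x(s,a)$. ■

### B. A surrogate subgradient

A factor may have very high dimension. However, the strategy $\pi$ sees it only through $k$ numbers, its mean rewards at the states of $S_j$. We choose a point of the factor that is central for these $k$ numbers, by the exchange procedure used for barycentric spanners [24].

*Lemma 4.4:* In time polynomial in the input length, the encoding length of $\mathbf x$ and $1/\eta$, one can find $\mathbf c_j\in\mathcal K_j$ such that the function
$$\bar h_j(\mathbf z)\triangleq\max_{\mathbf r\in\mathcal K_j}(\mathbf r-\mathbf c_j)^\top\mathbf z$$
has the following property. If $w(s,\cdot)$ is a scalar multiple of $\pi(\cdot|s)$ for each $s\in S_j$, then
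$$\bar h_j(\mathbf w)\le\kappa\,\bar h_j(-\mathbf w).$$

*Proof:* Let $\varphi(\mathbf r)\triangleq\big(\sum_a\pi(a|s)r(s,a)\big)_{s\in S_j}$, and let $\ell\le k$ be the dimension of $\varphi(\mathcal K_j)$. Call a point of $\mathcal K_j$ *basic* if it is the image of a vertex of the describing polytope. Basic points have polynomial encoding length, and linear programming finds a basic maximizer of any linear function.

First find basic points $\mathbf r_0,\dots,\mathbf r_\ell$ with affinely independent images under $\varphi$. They can be added one at a time, by maximizing and minimizing the equations of the current affine hull. Let $\lambda_0(\mathbf r),\dots,\lambda_\ell(\mathbf r)$ be the barycentric coordinates of $\varphi(\mathbf r)$ in the resulting simplex.

While some $\lambda_i$ exceeds $1+\eta$ at a basic point, replace $\mathbf r_i$ by that point. Each replacement multiplies the volume of the simplex by more than $1+\eta$. The ratio of the volumes of two such simplices is at most exponential in a polynomial of the encoding length, so the procedure stops after polynomially many steps. Then $\lambda_i\le1+\eta$ on $\mathcal K_j$ for all $i$. Let $\mathbf c_j$ be the average of the $\mathbf r_i$.

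Let $\mathbf w$ be as in the statement. On $\mathcal K_j$, the value $\mathbf r^\top\mathbf w$ is a linear function of $\varphi(\mathbf r)$. Put $w_i\triangleq(\mathbf r_i-\mathbf c_j)^\top\mathbf w$ and $B\triangleq\bar h_j(-\mathbf w)\ge0$. Then $\sum_iw_i=0$ and $w_i+B\ge0$. So for every $\mathbf r\in\mathcal K_j$,
$$(\mathbf r-\mathbf c_j)^\top\mathbf w=\sum_i\lambda_i(\mathbf r)(w_i+B)-B\le(1+\eta)(\ell+1)B-B\le\kappa B.\qquad\blacksquare$$

For each $j$, each $s\in S_j$ and each $a\in A_s$, choose by linear programming
$$\mathbf r_{j,s,a}\in\arg\max_{\mathbf r\in\mathcal K_j}\mathbf r^\top\mathbf d_{s,a}.$$
Define
$$\mathbf c\triangleq\sum_j\mathbf c_j,\qquad f(s,a)\triangleq\sum_{j:\,s\in S_j}\bar h_j(\mathbf d_{s,a}),\qquad\bar{\mathbf r}\triangleq\sum_j\sum_{s\in S_j}\sum_a\mu_{s,a}\mathbf r_{j,s,a},$$
and
$$\mathbf g(\mathbf x)\triangleq\mathbf c+\mathbf f+\bar{\mathbf r}.$$
By (3) and Lemma 4.4, $\mathbf g(\mathbf x)$ is computable in polynomial time. The next theorem shows that $-\mathbf g(\mathbf x)$ behaves like a subgradient of $G$, up to the approximation ratio. Inequalities of this form are studied under the name of linearizability in [25].

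*Theorem 4.5:* For all $\mathbf x,\mathbf y\in\mathcal X$,
$$G(\mathbf x)\le(1+\kappa)\Big[(k+1)G(\mathbf y)+\mathbf g(\mathbf x)^\top(\mathbf y-\mathbf x)\Big].\tag{6}$$
If $p(\cdot|s,a)$ does not depend on $a$, then (6) holds with $\kappa$ replaced by $0$.

*Proof:* Put $\mathbf z\triangleq\mathbf y-\mathbf x$.

**Step 1: an upper bound on $G(\mathbf x)$.** Fix $j$. By Lemma 4.2, $\mathbf z=\mathbf e+\mathbf w$, where
$$\mathbf e\triangleq\sum_{s\in S_j}\sum_ay(s,a)\mathbf d_{s,a},\qquad\mathbf w\triangleq\sum_{s\notin S_j}\sum_ay(s,a)\mathbf d_{s,a}.$$
By the third claim of Lemma 4.2, Lemma 4.4 applies to $\mathbf w$. Using sublinearity and $-\mathbf w=\mathbf e-\mathbf z$,
$$\bar h_j(\mathbf z)\le\bar h_j(\mathbf e)+\kappa\bar h_j(-\mathbf w)\le(1+\kappa)\bar h_j(\mathbf e)+\kappa\bar h_j(-\mathbf z).\tag{7}$$
Since $\mathbf y\ge\mathbf 0$, we also have $\bar h_j(\mathbf e)\le\sum_{s\in S_j}\sum_ay(s,a)\bar h_j(\mathbf d_{s,a})$.

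Because $\mathcal R$ is the Minkowski sum of the factors, $\sum_j\bar h_j(\pm\mathbf z)=h(\pm\mathbf z)\mp\mathbf c^\top\mathbf z$. Summing (7) over $j$ therefore gives
$$h(\mathbf z)\le\kappa h(-\mathbf z)+(1+\kappa)\big(\mathbf c^\top\mathbf z+\mathbf f^\top\mathbf y\big).$$
With both inequalities of (1), this yields
$$G(\mathbf x)\le(1+\kappa)\big[G(\mathbf y)+\mathbf f^\top\mathbf x+(\mathbf c+\mathbf f)^\top\mathbf z\big].\tag{8}$$

**Step 2: a lower bound on $G(\mathbf y)$.** For $\sigma\in\Pi^D$, let
$$\mathbf r(\sigma)\triangleq\sum_j\frac1k\sum_{s\in S_j}\mathbf r_{j,s,\sigma(s)}.$$
Each factor is convex, so $\mathbf r(\sigma)\in\mathcal R$ and hence $G(\mathbf y)\ge\mathbf r(\sigma)^\top(\mathbf x^\sigma-\mathbf y)$. Write $\mathbf x^\sigma-\mathbf y=(\mathbf x^\sigma-\mathbf x)-\mathbf z$ and average over $\sigma\sim\mu$. By (3) and (4),
$$kG(\mathbf y)\ge\sum_j\sum_{s\in S_j}\sum_ax(s,a)\,\mathbf r_{j,s,a}^\top\mathbf d_{s,a}-\bar{\mathbf r}^\top\mathbf z.$$
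Since $\sum_ax(s,a)\mathbf d_{s,a}=\mathbf 0$, the triple sum does not change when $\mathbf r_{j,s,a}$ is replaced by $\mathbf r_{j,s,a}-\mathbf c_j$. It therefore equals $\mathbf f^\top\mathbf x$, and
$$\mathbf f^\top\mathbf x\le kG(\mathbf y)+\bar{\mathbf r}^\top\mathbf z.\tag{9}$$
Substituting (9) into (8) proves (6).

If the transitions do not depend on the action, then $\mathbf d_{s,a}=\mathbf 1_{s,a}-\sum_{a'}\pi(a'|s)\mathbf 1_{s,a'}$. So $\mathbf w$ vanishes on $S_j$, and $\bar h_j(\mathbf z)=\bar h_j(\mathbf e)$. Thus (7) holds with $\kappa=0$, and the rest of the proof is unchanged. ■

### C. Cutting-plane approach

We use $\mathbf g$ to generate cuts and then average the query points, in the manner of the accuracy certificates of [26].

Fix rational coordinates on the affine hull of $\mathcal X$, and let $n$ be its dimension. The case $n=0$ is trivial. Standard bounds for rational polytopes [27] provide a computable integer $L\ge1$, polynomial in the input length, with the following properties.

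- (a) In these coordinates, $\mathcal X$ lies in the ball of radius $2^L$ and has volume at least $2^{-L}$.
- (b) $|\mathbf g(\mathbf x)^\top(\mathbf y-\mathbf x)|\le2^L$ for all $\mathbf x,\mathbf y\in\mathcal X$. This uses $\|\mathbf d_{s,a}\|_1\le1+2\hat T$.
- (c) Every vertex $\mathbf v$ of $\mathcal X$ has $G(\mathbf v)=0$ or $G(\mathbf v)\ge2^{-L}$. This holds because $G(\mathbf v)$ is attained at a vertex of $\mathcal X$ and a sum of basic points.

Put
$$\tau\triangleq\frac{\eta}{n+1},\qquad\delta\triangleq\frac{\eta\tau2^{-L}}{1+\kappa},\qquad\vartheta\triangleq\delta2^{-L-1}.$$

We use the finite-precision central-cut ellipsoid method [27, Theorem 3.2.1], which is bisection when $n=1$. Suppose that each of its rational query points is answered by a halfspace whose boundary contains that point. In time polynomial in $n$, $L$, $\log(1/V)$ and the length of the answers, it produces an ellipsoid of volume below $V$ that contains every point of the initial ball lying in all these halfspaces. The query points have encoding length polynomial in $n$, $L$ and $\log(1/V)$.

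*Algorithm 4.6:*

1. **Cut.** Run the ellipsoid method with $V=\vartheta^n2^{-L}$. Answer a query outside $\mathcal X$ with a halfspace containing $\mathcal X$. At a query $\mathbf x_i\in\mathcal X$, compute $\mathbf g_i=\mathbf g(\mathbf x_i)$ and answer $\{\mathbf y:\mathbf g_i^\top(\mathbf y-\mathbf x_i)\ge0\}$. Go directly to Step 2 if $\mathbf g_i^\top\mathbf y$ is constant on $\mathcal X$.
2. **Average.** Find a probability vector $\boldsymbol\lambda$ minimizing $\max_{\mathbf y\in\mathcal X}\sum_i\lambda_i\mathbf g_i^\top(\mathbf y-\mathbf x_i)$. Put $\bar{\mathbf x}=\sum_i\lambda_i\mathbf x_i$.
3. **Round.** Write $\bar{\mathbf x}$ as a convex combination of at most $n+1$ vertices of $\mathcal X$. Delete the vertices of weight below $\tau$ and renormalize, obtaining $\hat{\mathbf x}$.
4. **Output** the stationary strategy of $\hat{\mathbf x}$.

*Proof of Theorem 4.1:* Step 1 takes polynomial time. Step 2 is a linear program once the inner maximum is dualized. The decomposition in Step 3 takes polynomial time by [27, Theorem 6.5.11].

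We claim that for every $\mathbf y\in\mathcal X$, some query satisfies $\mathbf g_i^\top(\mathbf y-\mathbf x_i)\le\delta$. This is immediate if Step 1 ended early. Otherwise, suppose the claim fails for $\mathbf y$. By (b), every point $\mathbf y'$ of $(1-\vartheta)\mathbf y+\vartheta\mathcal X\subseteq\mathcal X$ satisfies
$$\mathbf g_i^\top(\mathbf y'-\mathbf x_i)\ge(1-\vartheta)\delta-\vartheta2^L\ge0\qquad\text{for all }i.$$
So this set survives all cuts. By (a) its volume is at least $V$, a contradiction.

By the claim and the minimax theorem, the optimal value in Step 2 is at most $\delta$. Apply (6) to each $\mathbf x_i$ with an optimal $\mathbf y$, and average with the weights $\boldsymbol\lambda$. Convexity of $G$ gives
$$G(\bar{\mathbf x})\le(1+\kappa)(k+1)R^*+\eta\tau2^{-L}.\tag{10}$$

It remains to remove the additive term. For a fixed reward vector, regret is a nonnegative affine function on $\mathcal X$. The deleted vertices have total weight at most $\eta$. Therefore
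$$G(\hat{\mathbf x})\le\frac{G(\bar{\mathbf x})}{1-\eta},\qquad G(\mathbf v)\le\frac{G(\bar{\mathbf x})}{\tau}\quad\text{for each retained vertex }\mathbf v.$$

If $G(\bar{\mathbf x})<\tau2^{-L}$, then by (c) every retained vertex has zero maximum regret, and so does $\hat{\mathbf x}$. Otherwise the last term of (10) is at most $\eta G(\bar{\mathbf x})$, and
$$G(\hat{\mathbf x})\le\frac{(1+\kappa)(k+1)}{(1-\eta)^2}R^*=\frac{1+\eta}{(1-\eta)^2}(k+1)^2R^*\le(1+\epsilon)(k+1)^2R^*.$$

For action-independent transitions, (10) holds without the factor $1+\kappa$, and the same argument gives $(1+\epsilon)(k+1)R^*$. ■

The general bound also tolerates global uncertainty, provided that it is symmetric. An example is a linear feature model with weights in a box, combined with arbitrary local errors.

*Corollary 4.7:* The ratio $(1+\epsilon)(k+1)^2$ is attainable in polynomial time when $\mathcal R$ is given as the sum of a $k$-local polytope and a polytope $\mathcal K_0=-\mathcal K_0$. Here $\mathcal K_0$ is described like a factor but may involve all states.

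*Proof:* Compute $\mathbf g$ from the local factors only. The support function $h_0$ of $\mathcal K_0$ is even and nonnegative, and $\kappa\ge1$. So $h_0(\mathbf z)\le\kappa h_0(-\mathbf z)$, and adding this to the sum of the inequalities (7) again gives (8). Since $\mathbf 0\in\mathcal K_0$, we still have $\mathbf r(\sigma)\in\mathcal R$, so (9) holds too. The rest of the proof is unchanged. ■

## V. Conclusion

For MDPs with known transitions, the approximability of minimax regret is controlled by the number of states that a single source of reward uncertainty can affect. If the reward polytope is given as a sum of factors on at most $k$ states each, a ratio of $(1+\epsilon)(k+1)^2$ is attainable in polynomial time, whatever the shapes and overlaps of the factors. Unless NP = RP, no constant ratio below $k+1$ is attainable.

The two bounds meet when $k\ge2$ and the transitions do not depend on the actions. For general dynamics the analysis loses one factor $k+1$ in (8) and another in (9). Whether both losses are necessary remains open. In particular, the best ratio for $s$-rectangular rewards lies between $2$ and $4$ unless P = NP.

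## Appendix I: Proof of Lemma 3.3

The proof tracks how the collision probability of the answer falls as the view grows. Conditioning on a few coordinates in this way goes back to Feige and Kilian [28].

A *probe* $(C,z)$ is a uniform clause together with a uniform variable of it. Every assignment $\tau$ satisfies
$$\Pr(\tau(z)\text{ is wrong})\le\frac{q^2}{\theta}\Pr(\tau\text{ violates }C).\tag{11}$$
In the NO case the right side is at least $1$. In the YES case, let $m$ be the number of clauses. Stability forces every variable to occur, so there are at most $qm$ variables. Each is probed with probability at most $q/m$. So the left side is at most $q^2$ times the relative distance from $\tau$ to $\tau^*$, and (11) follows.

In the experiment, the triples $(C_i,z_i,\beta_i)$ are exchangeable and the probes $(C_i,z_i)$ are independent. For views $w$ of length $i$, define
$$Q_i\triangleq\mathbb E_w\sum_bp_w(b)^2,\qquad W_i\triangleq\mathbb E_w\sum_{b\text{ wrong}}p_w(b)^2,$$
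so that $Q_0=1$. Put $\zeta\triangleq\sqrt{2^\ell/(t-\ell)}$ and $K\triangleq1+q^3/\theta$.

Fix $0\le i<\ell$. Let $w$ be the view of length $i$, let $B$ be its random answer, and write $(C,z,\beta)$ for the triple with index $i+1$. Let $p_{w,z}(b,\beta')$ denote the answer probabilities of the extended view, and put $p_{w,z}(b)\triangleq p_{w,z}(b,0)+p_{w,z}(b,1)$.

**Step 1: the next probe is almost independent of the answer.** Condition on $w$ and fix $b$. For $i'>i$, the variable
$$\Pr(B=b\mid w,C_{i'},z_{i'})-p_w(b)$$
is the projection of $\mathbf 1(B=b)$ onto the mean-zero functions of probe $i'$. These $t-i$ subspaces are orthogonal, and by exchangeability the projections have equal norms. By Bessel's inequality, each has second moment at most $p_w(b)/(t-i)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\sum_b\big|\Pr(B=b\mid w,C,z)-p_w(b)\big|\le\zeta.\tag{12}$$

We use two consequences of (12). First, the expectation of a $[0,1]$-valued function of $(w,B,C,z)$ changes by at most $\zeta$ if $(C,z)$ is replaced by a probe independent of $(w,B)$. Second, averaging over $C$ gives
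$$\mathbb E\,|p_{w,z}(B)-p_w(B)|\le\zeta.\tag{13}$$

**Step 2: predicting the next bit.** For each $w$ and $b$, define an assignment $\tau_{w,b}$ by letting $\tau_{w,b}(z)$ be a bit that maximizes $p_{w,z}(b,\cdot)$. Put
$$\Delta\triangleq\mathbb E\big[p_w(B)\,\mathbf 1(\beta\ne\tau_{w,B}(z))\big].$$
Since $Q_i=\mathbb E\,p_w(B)$, inequality (13) gives
$$Q_{i+1}\le\mathbb E\max_{\beta'}p_{w,z}(B,\beta')=\mathbb E\big[p_{w,z}(B)\,\mathbf 1(\beta=\tau_{w,B}(z))\big]\le Q_i-\Delta+\zeta.\tag{14}$$

**Step 3: predictable bits are rarely wrong.** The label satisfies $C$. So if $\tau_{w,B}$ violates $C$, it differs from the label on some variable of $C$. Given the state, the label, the ordering and $w$, that variable is chosen as $z$ with probability at least $1/q$. Hence
$$\mathbb E\big[p_w(B)\,\mathbf 1(\tau_{w,B}\text{ violates }C)\big]\le q\Delta.$$
Pass to an independent probe, apply (11) for each value of $(w,B)$, and pass back. This yields
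$$\mathbb E\big[p_w(B)\,\mathbf 1(\tau_{w,B}(z)\text{ is wrong})\big]\le\frac{q^2}{\theta}(q\Delta+\zeta)+\zeta.$$
If $\beta$ is wrong, then either $\tau_{w,B}(z)$ is wrong or $\beta\ne\tau_{w,B}(z)$. Together with (14), this gives
$$\mathbb E\big[p_w(B)\,\mathbf 1(\beta\text{ is wrong})\big]\le K(\Delta+\zeta)\le K(Q_i-Q_{i+1}+2\zeta).\tag{15}$$

**Step 4: summing over lengths.** A wrong answer of length $i+1$ has a wrong bit. By exchangeability, (13) and (15),
$$\frac{W_{i+1}}{i+1}\le\mathbb E\big[p_{w,z}(B,\beta)\,\mathbf 1(\beta\text{ is wrong})\big]\le K(Q_i-Q_{i+1}+3\zeta).$$
The right side telescopes, so $\sum_{i=1}^\ell W_i/i\le K(1+3\ell\zeta)$. Choose $\ell$ with $\sum_{i=1}^\ell1/i\ge2K/\delta$, and then $t$ with $3\ell\zeta\le1$. The average of $W_i$ with weights proportional to $1/i$ is then at most $\delta$. ■
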